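# Bounded-Memory Reward Machines and ω-Regular Objectives: A Converse to Limit Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Hahn et al. reduce parity objectives to reachability with gadgets that read the labels of a play, toss coins, and occasionally stop the play. This paper asks which other objectives can be learned in this way. We consider probabilistic reward machines that read only labels from a finite alphabet, and whose state is seen, but not chosen, by the players. Their rewards and discount factors are arbitrary and may be tuned to the model. We prove that machines with a bounded number of states can optimize a Borel objective to any precision on all finite MDPs if, and only if, some ω-regular objective has the same value on all finite MDPs. The same equivalence holds for finite turn-based stochastic games. Hence, whenever any such reward design succeeds, so does the model-free reduction of Hahn et al., applied to a suitable parity automaton. The automaton cannot simply be built on the states of the machine: on MDPs, two states suffice for objectives whose automata are arbitrarily large. We also show that the theorem fails if the machines only have to evaluate Markov chains, or only have to approximate optimal values.

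**Keywords and phrases** Reinforcement learning, Reward machines, Stochastic games, Omega-regular objectives, Well quasi-orders

## 1 Introduction

A reinforcement learner maximizes a scalar return, whereas a specification describes a set of acceptable plays. For ω-regular specifications, the gap can be bridged without knowing the transition probabilities. The *limit reachability* technique [17] runs an automaton alongside the environment and ends the play with a small probability, paying the learner according to the transition on which it ends.

Hahn et al. [18] give two such reductions for parity objectives. The first has no memory, stops with probabilities that are different powers of a parameter ε, and is correct for games. The second, the *priority tracker*, has a memory that is updated at random. It is correct for maximizing in Markov decision processes (MDPs), but not for games, where the opponent can exploit the state of the tracker. Both are instances of one design: a finite probabilistic machine that reads labels and hands out rewards. We ask how far this design reaches. *Can such machines be used to learn an objective that is not ω-regular?*

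There is reason to expect so. A machine that stays in a state with probability ε per step encodes the length of a word in the exponent of a probability. By racing two events of this kind, it can compare unbounded numbers. Indeed, three states suffice to evaluate a non-regular objective on all finite Markov chains (Proposition 16).

We prove that this power disappears once a player optimizes against the machine. Suppose that, for some fixed $m$, every finite MDP has $m$-state machines whose optimal strategies are arbitrarily close to optimal for a Borel objective $L$. Then $L$ has the same value as one fixed ω-regular objective on every finite MDP. The converse holds too, and so does the analogous equivalence for games (Theorem 7). The machines may be designed with full knowledge of the model, and their rewards need not be bounded or nonnegative. We do require that they read only labels, that the players see their state, and that they offer the players no choices of their own. Both reductions of [18] have this form.

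The proof turns the weakness of the priority tracker into a tool. We order words by how rare they make the transitions of the machine. A player who sees the machine can imitate a rarer word by rejection sampling. This prevents acceptance from alternating forever along the order, and regularity follows because the order is a well quasi-order.

The closest result that we know is due to Bouyer, Randour, and Vandenhove [5], who extend a theorem of Colcombet and Niwiński [7]. They show that an objective is ω-regular if one deterministic memory structure, updated on labels, suffices for both players on all arenas, including infinite ones. Their automaton is built on the product of that structure and the right congruence of the objective. Our hypothesis concerns finite arenas, one player, and randomized memory. In this setting bounded strategy memory does not imply regularity (Corollary 8), and no bound on the automaton follows from the size of the machine (Proposition 15).

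Reward machines were introduced in [24]; probabilistic ones are studied in [11]. Priority-dependent discounting goes back to [10, 16], and explicit stopping probabilities for stochastic parity games are given in [3]. Abel et al. [1] study what Markovian rewards express in a fixed environment. Alur et al. [2] show that no single label-reading machine with average rewards serves a Büchi objective on all MDPs. Le et al. [19] obtain a translation with machines that read transitions and grow with the MDP. These translation results start from a regular objective, while we derive regularity from the existence of a translation.

Section 3 proves the characterization, and Section 4 examines its hypotheses.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$, and write $\mathcal D(X)$ for the distributions over a finite set $X$. A *lasso* is a word $ux^\omega$ with $u\in\Sigma^*$ and $x\in\Sigma^+$.

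### 2.1 Labeled Stochastic Games

An *arena* $\mathcal G$ has a finite set $S$ of states, each owned by player Max or player Min, a finite set $A$ of actions, and a partial function $T\colon S\times A\to\mathcal D(\Sigma\times S)$. Every state has an enabled action. The owner of the current state picks an action, after which a letter and a successor are drawn. The *label* of a run is its sequence of letters.

The arena is an *MDP* if only Max has choices, and a *Markov chain* if nobody has. We also view a lasso as a deterministic Markov chain. For bottom strongly connected components (BSCCs) and end components, see [9].

An *objective* is a Borel set $L\subseteq\Sigma^\omega$. Max maximizes the probability that the label is in $L$, and Min minimizes it. The value $\mathrm{Val}_L(\mathcal G,s)$ exists [21]. A strategy is *δ-optimal* if it guarantees the value up to δ from every state. Finite-memory strategies may update their memory at random, so a pair of them yields a finite Markov chain.

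An objective is *ω-regular* if it is recognized by a deterministic parity automaton. We put priorities on states and accept when the highest recurring one is odd. For such objectives both players have optimal finite-memory strategies [6].

Two objectives are *equivalent* on a class of arenas if their values agree at every state of every arena in the class. If the class contains all Markov chains, then $L$ and $L'$ have the same conditional probability after every finite run of a chain. By Lévy's zero–one law, their symmetric difference then has probability 0 in every finite Markov chain.

### 2.2 Reward Machines

► **Definition 1.** A *reward machine* is a tuple $\mathcal A=(Q,q_0,\Delta,d,g)$ with a finite set $Q$ of states, an initial state $q_0$, and functions
$$\Delta\colon Q\times\Sigma\to\mathcal D(Q),\qquad d\colon Q\times\Sigma\to[0,1],\qquad g\colon Q\times\Sigma\to\mathbb R .$$
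On reading σ in state $q$, it stops the play with probability $d(q,\sigma)$ and pays $g(q,\sigma)$ to Max. Otherwise it moves according to $\Delta(q,\sigma)$. A play that never stops pays 0.

Equivalently, the step has reward $d\cdot g$ and discount factor $1-d$. We call the expected payment the *return*.

In the product $\mathcal G\times\mathcal A$, the players see the states of both components, and they have optimal positional strategies [20]. A positional strategy of the product *induces* a finite-memory strategy in $\mathcal G$, which simulates Δ from $q_0$ forever and ignores $d$.

► **Definition 2.** A machine is *δ-faithful* to $L$ on $\mathcal G$ if every optimal positional strategy in $\mathcal G\times\mathcal A$ induces a δ-optimal strategy for $L$. It is *faithful* if this holds with $\delta=0$. The objective $L$ is *rewardable* on a class of arenas if there is an $m$ such that, for every arena in the class and every $\delta>0$, some machine with at most $m$ states is δ-faithful on that arena.

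Allowing limit-average rewards would add nothing on MDPs. The machine may depend on the MDP, and strategies that are optimal for a discount factor close enough to 1 are average-optimal [4].

For a deterministic parity automaton $\mathcal P$ with priorities in $\{0,\dots,k-1\}$, let $\mathcal P^\varepsilon$ be the machine with the transitions of $\mathcal P$ and with
$$d(q,\sigma)=\varepsilon^{k-\mathrm{pri}(q)},\qquad g(q,\sigma)=\mathrm{pri}(q)\bmod 2 .$$
Then $\mathcal G\times\mathcal P^\varepsilon$ is the reachability game of [18, Section 3] for the parity game $\mathcal G\times\mathcal P$.

► **Theorem 3** ([18, Lemma 3]). *For every arena $\mathcal G$ and all sufficiently small $\varepsilon>0$, the machine $\mathcal P^\varepsilon$ is faithful on $\mathcal G$ to the language of $\mathcal P$.*

### 2.3 Well Quasi-Orders and Forests

A quasi-order $\sqsubseteq$ is a *well quasi-order* (wqo) if every infinite sequence has indices $i<j$ with $x_i\sqsubseteq x_j$. In a wqo, every set has a finite subset with the same upward closure, and every decreasing sequence of downward closed sets stabilizes. By Dickson's lemma, the componentwise order on $\mathbb N^D$ is a wqo.

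► **Theorem 4** ([12]). *If a wqo on $\Sigma^*$ is compatible with concatenation, then every upward closed language is regular.*

Let $N$ be a stochastic matrix on a finite set $Z$, and let $R\subseteq Z$ be reachable from every state. A *forest* is a map $f\colon Z\setminus R\to Z$ without cycles. Its *weight* is $\prod_q N(q,f(q))$.

► **Theorem 5** ([14, Chapter 6, §3]). *The probability that the chain started in $q\notin R$ first meets $R$ in $r$ is the total weight of the forests that lead from $q$ to $r$, divided by the total weight of all forests.*

## 3 From Reward Machines to ω-Regular Objectives

### 3.1 Regularity Theorem

Sections 3.2–3.5 prove the following lemma.

► **Lemma 6.** *An objective that is rewardable on MDPs is equivalent on MDPs to an ω-regular objective.*

► **Theorem 7.** *Let $\mathcal C$ be the class of all finite MDPs or the class of all finite arenas. For a Borel objective $L$, the following are equivalent.*

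1. *$L$ is rewardable on $\mathcal C$.*
2. *$L$ is equivalent on $\mathcal C$ to an ω-regular objective.*
3. *There is a deterministic parity automaton $\mathcal P$ such that, for every $\mathcal G\in\mathcal C$ and all sufficiently small ε, the machine $\mathcal P^\varepsilon$ is faithful to $L$ on $\mathcal G$.*

**Proof.** Clearly 3 implies 1.

Assume 2, and let $\mathcal P$ recognize the equivalent objective $L'$. By Theorem 3, the strategies induced by $\mathcal P^\varepsilon$ are optimal for $L'$ when ε is small. Fixing one of them yields another arena in $\mathcal C$, on which $L$ and $L'$ have the same value. The strategy is therefore optimal for $L$, which gives 3.

Assume 1. Lemma 6 provides an ω-regular $L'$ that is equivalent to $L$ on MDPs. For an arbitrary arena in $\mathcal C$, take a finite-memory strategy ν of Max that is optimal for $L'$, and an induced strategy μ of Min that is δ-optimal for $L$. Together they yield a finite Markov chain, so
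$$\mathrm{Val}_{L'}\le\Pr\nolimits_{\mu,\nu}(L')=\Pr\nolimits_{\mu,\nu}(L)\le \mathrm{Val}_L+\delta .$$
Exchanging the players gives $\mathrm{Val}_{L'}\ge\mathrm{Val}_L-\delta$. As δ is arbitrary, 2 follows. ◀

Equivalence cannot be replaced by equality, since deleting one non-lasso word from $\Sigma^\omega$ changes no value on a finite MDP. For safety objectives, however, it can.

► **Corollary 8.** *A topologically closed objective is rewardable on MDPs if, and only if, it is ω-regular. The objective "the limit superior of the frequency of $a$ exceeds $1/2$" over $\{a,b\}$ is not rewardable on MDPs.*

**Proof.** Consider the MDP that emits $u$ and then lets Max choose every letter. Its value is 1 if $u$ is a prefix of a word of the objective, and 0 otherwise. Equivalent objectives thus have the same prefixes. A closed rewardable objective is therefore the closure of an ω-regular one, and is itself ω-regular.

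The second objective contains $(a^ib^j)^\omega$ exactly when $i>j$. For an ω-regular objective, membership of this word is periodic in $i$ and in $j$ beyond a fixed threshold. ◀

The second objective has positional optimal strategies in all finite MDPs [15]. Rewardability is thus a stronger requirement than bounded strategy memory.

### 3.2 A Normal Form

Fix an objective $L$ that is rewardable on MDPs with $m$ states. From now on MDPs have an initial state, and $v(\mathcal M)$ denotes the value of $L$ there. If $v$ is constant, then evaluating it on a lasso shows that the constant is 0 or 1, and Lemma 6 holds with $\emptyset$ or $\Sigma^\omega$. We therefore fix MDPs with $v(\mathcal M_0)<v(\mathcal M_1)$.

The machines for different MDPs may be unrelated, so we pass to a limit. Let $I$ be the set of pairs $(F,\delta)$, where $F$ is a finite set of MDPs and $\delta>0$. Fix an ultrafilter on $I$ that contains all the sets $\{(F',\delta'):F'\supseteq F,\ \delta'\le\delta\}$. A *quantity* is a family of reals indexed by $I$. Limits are taken along the ultrafilter, and relations between quantities are asserted on a set in the ultrafilter. The reader may think of quantities as functions of ε, observed as $\varepsilon\downarrow0$.

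For nonnegative quantities, write $x\lesssim y$ if $x\le Ky$ for a real constant $K$, and $x\asymp y$ if both $x\lesssim y$ and $y\lesssim x$. Any two are comparable, and a finite sum is $\asymp$ its largest term. Matrices are compared entrywise.

► **Lemma 9.** *There are stochastic matrices $P_\sigma$, $\sigma\in\Sigma$, of quantities on a set $\hat Q=Q\cup\{s_a,s_r\}$ of size $n=m+2$, a state $q_0\in Q$, and a positive quantity θ with the following properties. The sinks $s_a,s_r$ are absorbing, and each $P_\sigma$ moves each state to a sink with positive probability. Let $\rho(\mathcal M)$ be the least probability of reaching $s_r$ from $q_0$ that Max can achieve when the letters of $\mathcal M$ drive these matrices and he sees their state. Then, for every MDP $\mathcal M$,*
$$\lim \rho(\mathcal M)/\theta=1-v(\mathcal M). \tag{1}$$

**Proof.** For the index $(F,\delta)$, choose a machine that is δ-faithful on the disjoint union of $F$, and hence on each member. We may assume that all these machines have the same set $Q$ of $m$ states and the same initial state.

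We may also assume that $d>0$. To see this, wherever $d=0$, set $g=0$ and make $d$ slightly positive. The returns of the finitely many positional strategies change arbitrarily little, so no new optimal strategy appears.

Let the quantity $V(\mathcal M)$ be the optimal return. We first show that it recovers $v$ up to scaling, by the mixing argument of von Neumann and Morgenstern. We have
$$v(\mathcal M)<v(\mathcal M')\ \Longrightarrow\ V(\mathcal M)<V(\mathcal M'). \tag{2}$$
Indeed, consider the MDP whose fresh initial state offers the initial actions of both. If $V(\mathcal M)\ge V(\mathcal M')$, some optimal positional strategy enters $\mathcal M$. This contradicts δ-faithfulness when $\delta<v(\mathcal M')-v(\mathcal M)$.

Next, let $t\mathcal M+(1-t)\mathcal M'$ have a fresh initial state whose actions are pairs of initial actions. The first is executed with probability $t$, and the second otherwise. Both $v$ and $V$ are affine in this operation.

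Let $W$ be the increasing affine rescaling of $V$ that agrees with $v$ on $\mathcal M_0$ and $\mathcal M_1$, and hence on their mixtures. If $v(\mathcal M_0)<v(\mathcal M)<v(\mathcal M_1)$, then (2), applied to mixtures with slightly smaller and slightly larger value, gives $\lim W(\mathcal M)=v(\mathcal M)$. For arbitrary $\mathcal M$, the same identity follows by mixing $\mathcal M$, with small positive weight, into $\frac12\mathcal M_0+\frac12\mathcal M_1$.

We now use potential-based shaping [22] to turn all rewards into losses. Let $\mathcal M_\Sigma$ be the one-state MDP in which Max chooses every letter. As $L\ne\emptyset$, we have $v(\mathcal M_\Sigma)=1$. Let $\phi(q)$ be the optimal return in $\mathcal M_\Sigma$ from machine state $q$, and put
$$c(q,\sigma)=\phi(q)-d(q,\sigma)g(q,\sigma)-(1-d(q,\sigma))\sum_{q'}\Delta(q,\sigma)(q')\,\phi(q') .$$
The Bellman equation gives $c\ge0$. By telescoping, the return of any strategy in any MDP is $\phi(q_0)$ minus the expected sum of $c$ over all steps, up to and including the stop.

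Choose a quantity $\eta>0$ with $\eta c\le d$. Let $P_\sigma$ move from $q$ to $s_r$ with probability $\eta c(q,\sigma)$, to $s_a$ with probability $d(q,\sigma)-\eta c(q,\sigma)$, and otherwise according to Δ. Then $\rho(\mathcal M)=\eta\,(V(\mathcal M_\Sigma)-V(\mathcal M))$. Thus (1) holds for
$$\theta=\eta\,\frac{V(\mathcal M_1)-V(\mathcal M_0)}{v(\mathcal M_1)-v(\mathcal M_0)} .\qquad ◀$$

In particular, a lasso ξ lies outside $L$ exactly when $\theta\lesssim\rho(\xi)$.

Write $P_x$ for the product of the matrices along a word $x$. The *pattern* of $x$ is the relation $\{(q,q'):P_x(q,q')\asymp1\}$, in the spirit of the Markov monoid [13]. Patterns compose as relations, and every state has a successor in every pattern.

Write $u\sim u'$ if $u\xi\in L\Leftrightarrow u'\xi\in L$ for all lassos ξ. This is a right congruence. The *type* of $x$ consists of its pattern, its action on the $\sim$-classes, and a bit that records whether $x$ is empty. The type is a monoid morphism. Finally, define
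$$x\sqsubseteq y\quad\text{if $x$ and $y$ have the same type and } P_y\lesssim P_x .$$

► **Lemma 10.** *There are finitely many types, and $\sqsubseteq$ is a wqo compatible with concatenation.*

**Proof.** The number $\rho(u\xi)$ is the product of row $q_0$ of $P_u$ with a vector that depends only on ξ. At each index, the matrix $(\rho(u\xi)/\theta)_{u,\xi}$ therefore has rank at most $n$. Minors pass to the limit, so its limit has rank at most $n$ too. By (1), the limit has entries in $\{0,1\}$. Its rows are determined by at most $n$ columns, so $\sim$ has at most $2^n$ classes.

Compatibility with concatenation is immediate. For nonempty $x$, each entry of $P_x$ is a finite sum of monomials in the entries of the matrices $P_\sigma$, and is $\asymp$ one of them. Record the exponent vectors of these $n^2$ monomials. All the variables lie in $[0,1]$, so componentwise larger exponents give smaller monomials. Dickson's lemma now applies. ◀

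### 3.3 Absorption Probabilities

Let $N$ be a stochastic matrix of quantities on a fixed set $Z$, and put $N^*=\frac1{|Z|}\sum_{0\le j<|Z|}N^j$. The entry $N^*(q,q')$ is $\asymp$ the largest probability of a single path from $q$ to $q'$. Hence $N^j\lesssim N^*$ for each fixed $j$, and $N^*N^*\lesssim N^*$.

A set $R\subseteq Z$ is a *base* of $N$ if every $q$ has an $r\in R$ with $N^*(q,r)\asymp1$. For an idempotent pattern $e$, let $R_e=\{r:(r,r)\in e\}$. This set contains the sinks. It is a base of every $P_x$ with pattern $e$, because $e$ is transitive and following successors eventually repeats a state.

A matrix on $\hat Q$ is *stopping* if the sinks are absorbing and are reached almost surely. In that case $h_N(q)$ denotes the probability of reaching $s_r$ from $q$. We abbreviate $h_{P_x}$ to $h_x$, so that $\rho(ux^\omega)=(P_uh_x)(q_0)$.

► **Lemma 11.** *Let $R$ be a base of $N$.*

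1. *The probability that the chain started in $q$ first meets $R$ in $r$ is $\lesssim N^*(q,r)$.*
2. *If $N$ is stopping and $R$ contains the sinks, then $h_N(q)\asymp\sum_{r\in R}N^*(q,r)h_N(r)$ for all $q$.*
3. *If $N$ and $N'$ are both stopping with base $R$, the set $R$ contains the sinks, and $N^*\asymp N'^*$ on $R\times R$, then $h_N\asymp h_{N'}$ on $R$.*

**Proof.** For the first claim, use Theorem 5. Shortest paths to $R$ along entries $\asymp1$ form a forest of weight $\asymp1$. Every forest in the numerator contains a path from $q$ to $r$.

For the other two, note that $N^*$ is stopping and has the same absorption probabilities as $N$. Let $X(q,r)$ be the probability, under $N^*$, that the first visit to $R$ at a positive time is in $r$. By the first claim,
$$N^*(q,r)\le X(q,r)\lesssim(N^*N^*)(q,r)\lesssim N^*(q,r).$$
The second claim follows from $h_N=Xh_N$.

The restriction of $X$ to $R\times R$ is a Markov chain with the same absorption probabilities. Theorem 5, with the sinks as target, expresses them as ratios of sums of products of entries of $X$. This gives the third claim. ◀

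In particular, if $N^*\asymp N'^*$ on all the columns indexed by $R$, then $h_N\asymp h_{N'}$ everywhere.

A Borel objective is not, in general, determined by its lassos. The next lemma shows that on finite Markov chains $L$ is.

► **Lemma 12.** *For almost every run of a finite Markov chain, there is an ultimately periodic run with the same recurring transitions such that the two labels are both in $L$ or both outside $L$.*

**Proof.** Condition on the finite run up to the entry into a BSCC $B$, at a state $s$. From then on, extend the state by the pattern of the word read since that moment. Almost surely the extended chain enters a BSCC $B'$, which projects onto $B$, and takes all of its transitions infinitely often. We identify paths with their labels when no confusion can arise.

The set $B'$ contains a state $(s,e')$ in which $e'$ is the pattern of a nonempty cycle at $s$. Repeating that cycle, we find a state $\hat s=(s,e)\in B'$ in which $e$ is idempotent and is the pattern of a nonempty cycle $\kappa_0$ at $s$. Then $\kappa_0$ is a cycle at $\hat s$. For every cycle λ at $\hat s$, the word $\kappa_0\lambda$ has pattern $e$.

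Let $N$ be the matrix by which the machine state changes between consecutive visits to $\hat s$. Every cycle λ at $\hat s$ has constant positive probability, so $P_\lambda\lesssim N^*$.

Conversely, $\{\hat s\}\times\hat Q$ is a base of the joint chain on $B'\times\hat Q$. By Lemma 11(1), applied after the first step, each entry of $N$ is $\lesssim$ the probability of a path of bounded length in that chain. There is thus a finite set $\Lambda=\{\lambda_1,\dots,\lambda_t\}$ of cycles at $\hat s$, including the empty one, with
$$N^*\asymp\sum_{\lambda\in\Lambda}P_\lambda .$$
Enlarge Λ so that it covers all transitions of $B'$, and put $\kappa=\kappa_0\lambda_1\kappa_0\cdots\lambda_t\kappa_0$. This word has pattern $e$, so $R_e$ is a base of both $P_\kappa$ and $N$.

The parts of κ before and after $\lambda_j$ have pattern $e$ as well. Hence $P_{\lambda_j}\lesssim P_\kappa$ on $R_e\times R_e$. Since $P_\kappa^*\lesssim N^*$, it follows that $P_\kappa^*\asymp N^*$ there. By Lemma 11(3), $h_\kappa\asymp h_N$ on $R_e$. Lemma 11(2), together with $P_\lambda P_\kappa^*\lesssim N^*$, now gives
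$$h_N\asymp\sum_{\lambda\in\Lambda}P_\lambda h_\kappa\quad\text{on all of }\hat Q. \tag{3}$$

Let π be a finite run from the initial state that ends in $\hat s$. Let $J(\pi)$ count the $\lambda\in\Lambda$ with $\pi\lambda\kappa^\omega\notin L$. Multiply (3) by row $q_0$ of $P_\pi$, and apply (1) to these lassos and to the chain conditioned on π. For a constant $K$ independent of π, we obtain
$$J(\pi)/K\ \le\ 1-\Pr(L\mid\pi)\ \le\ K\,J(\pi).$$

By Lévy's zero–one law, $\Pr(L\mid\pi)$ converges to the indicator of $L$ along almost every run. For a sufficiently long prefix π ending in $\hat s$, we thus have $J(\pi)=0$ if the label of the run is in $L$, and $J(\pi)>0$ otherwise. In both cases one of the runs $\pi\lambda\kappa^\omega$ is as required. ◀

► **Corollary 13.**

1. *If no ultimately periodic run of an MDP $\mathcal M$ has its label in $L$, then $v(\mathcal M)=0$.*
2. *An ω-regular objective that contains the same lassos as $L$ is equivalent to $L$ on MDPs.*

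**Proof.** Rewardability provides δ-optimal finite-memory strategies for every $\delta>0$. Applying Lemma 12 to the resulting chains gives the first claim.

For the second, apply Lemma 12 to the product of a chain with a parity automaton for the ω-regular objective. The two objectives then have the same probability under every finite-memory strategy, and both values are suprema over such strategies. ◀

### 3.4 Exploiting the Machine

Fix a word $u$ and an idempotent type $e$ of nonempty words such that $ux\sim u$ for words $x$ of type $e$. Let $R$ be the base associated with the pattern of $e$. A word $x$ of type $e$ is *good* if $ux^\omega\in L$, and *bad* otherwise. We call this its *status*.

Write $N\lesssim_R N'$ if $N\lesssim N'$ on the columns indexed by $R$. This relation is preserved by multiplication on the left with a nonnegative matrix. We use three observations about words of type $e$.

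- **Padding.** We have $N\lesssim_R NP_x$ for every nonnegative $N$, because $P_x(r,r)\asymp1$ for $r\in R$.

- **Rotation.** The words $xx'$ and $x'x$ have the same status, because $u(xx')^\omega=ux(x'x)^\omega$ and $ux\sim u$.

- **Saturation.** Call $x$ *saturated* if $P_x^*\lesssim_R P_x$. By padding, every $x^n$ is saturated, and it has the status of $x$. Suppose that $x$ is saturated and $x\sqsubseteq x_1,\dots,x_t$, and put $x'=xx_1\cdots x_t$. Then
$$P_x\lesssim_R P_{x'}\lesssim P_x^*\lesssim_R P_x .$$
Hence $P_{x'}^*\asymp P_x^*$ on the columns of $R$, and by Lemma 11 *the word $x'$ has the status of $x$.*

► **Lemma 14.** *There is no infinite chain $x_1\sqsubseteq x_2\sqsubseteq\cdots$ of words of type $e$ whose status alternates.*

**Proof.** Suppose that there is one. Taking $n$-th powers, we may assume that all its words are saturated.

*Choosing three words.* The *head* of a word is its first letter, or the empty word if there is none. Let $E_j$ be the set of pairs $(\alpha,\sigma)$ for which there are $\alpha'\sqsupseteq\alpha$ and a word γ with head σ such that $x_j\sqsubseteq\alpha'\gamma$. These sets are downward closed in α and decrease with $j$, so they stabilize.

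Pick $j$ beyond that point with $x_j$ bad, and put $w=x_j$, $y=x_{j+1}$, $z=x_{j+2}$. Thus $w\sqsubseteq y\sqsubseteq z$, the words $w$ and $z$ are bad, and $y$ is good. From $E_j=E_{j+2}$ we obtain:

> (E) If $w\sqsubseteq\alpha\beta$, then $z\sqsubseteq\alpha'\gamma$ for some $\alpha'\sqsupseteq\alpha$ and some γ with the same head as β.

A *background block* is a word $zz'$ with $z\sqsubseteq z'$. For $f\sqsupseteq w$, the *$f$-block* is the word $zfy$. Call $f$ *hopeless* if $f\sqsupseteq w$ and every nonempty concatenation of background blocks and $f$-blocks is bad.

The word $w$ is hopeless. Indeed, a concatenation that includes the $w$-block can be rotated to start with $w$, and then has the status of $w$ by saturation. Any other concatenation has the status of $z$.

On the other hand, no $f\sqsupseteq z$ is hopeless, since $zfy$ rotates to $yzf$, which has the status of $y$. We reach a contradiction by transforming $w$ into such an $f$, from left to right.

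*Claim.* If $\alpha\beta$ is hopeless, $\alpha\sqsubseteq\alpha'$, and $z\sqsubseteq\alpha\gamma$ for some γ, then $\alpha'\beta$ is hopeless.

To prove the claim, let $x=B_1\cdots B_t$ be a concatenation of background blocks and $\alpha'\beta$-blocks. We must show that $x$ is bad. Replacing it by $x^n$, we may assume that it is saturated.

Build a deterministic MDP $\mathcal M$ that emits $u$ and arrives at a hub. From the hub, Max may take:

- a cycle labeled $zz$;
- a cycle labeled $B_j$, for each background block $B_j$;
- a path labeled $z\alpha$ to a fork, from which he returns to the hub by either $\beta y$ or $\gamma zz$.

Every cycle at the hub is labeled by background blocks and $\alpha\beta$-blocks. As $\alpha\beta$ is hopeless, no ultimately periodic run has its label in $L$. Corollary 13 and (1) give $\rho(\mathcal M)\asymp\theta$.

We let Max imitate $x$ in $\mathcal M$, although $\mathcal M$ need not contain it. Choose a real constant $\zeta\in(0,1]$ with $\zeta P_{\alpha'}\le P_\alpha$. Max plays in rounds, going through $B_1,\dots,B_t$ in each round. He plays a background block as it stands.

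For an $\alpha'\beta$-block, he plays $z$, notes the machine state $p$, plays α, and sees the machine state $q$. With probability
$$\zeta\,P_{\alpha'}(p,q)/P_\alpha(p,q)$$
he continues with $\beta y$. Otherwise he *aborts*: he plays $\gamma zz$ and skips the remaining blocks.

Every round, aborted or not, ends with a waiting phase in which he plays $zz$ until the machine is in $R$. Let $Y$ be the matrix of this phase. It vanishes outside the columns of $R$, and $Y(r,r)=1$ for $r\in R$. By Lemma 11(1) and saturation of $z$, we have $Y\lesssim P_z$.

Let $N$ be the matrix of a whole round. Playing α and not aborting has matrix exactly $\zeta P_{\alpha'}$. The completed rounds therefore contribute a positive constant multiple of $P_xY$ to $N$. Since $x$ starts with $z$, padding gives $P_z\lesssim_R P_x$. Using saturation of $x$, we get
$$P_x\lesssim_R P_xY\lesssim P_xP_z\lesssim_R P_xP_x\lesssim_R P_x .$$
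The rounds aborted in block $j$ contribute at most
$$P_{B_1\cdots B_{j-1}}\,P_{z\,\alpha\gamma\,zz}\,Y\ \lesssim_R\ P_{B_1\cdots B_{j-1}}P_z\ \lesssim_R\ P_x .$$
Here the first step uses $z\sqsubseteq\alpha\gamma$ and saturation of $z$. The second is padding, since $B_j$ starts with $z$.

Thus $N\asymp P_x$ on the columns of $R$, and $N$ vanishes on the others. It follows that
$$N^*\lesssim P_x^*\lesssim_R P_x\lesssim_R N\lesssim N^* ,$$
so $h_N\asymp h_x$ by Lemma 11. Since $\rho(\mathcal M)$ is a minimum over all strategies,
$$\theta\asymp\rho(\mathcal M)\le(P_uh_N)(q_0)\asymp\rho(ux^\omega).$$
Hence $x$ is bad, which proves the claim.

*Transforming $w$.* We maintain words $\alpha,\beta,\gamma$ such that $\alpha\beta$ is hopeless and $z\sqsubseteq\alpha\gamma$. Initially α is empty, $\beta=w$, and $\gamma=z$.

By (E), there are $\alpha'\sqsupseteq\alpha$ and $\gamma'$ with $z\sqsubseteq\alpha'\gamma'$, where $\gamma'$ has the same head as β. By the claim, $\alpha'\beta$ is hopeless.

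If $\beta=\sigma\beta''$ for a letter σ, then $\gamma'=\sigma\gamma''$, and we continue with $\alpha'\sigma,\beta'',\gamma''$. This shortens β, so eventually β is empty. Then $\gamma'$ is empty too, and $\alpha'\sqsupseteq z$ is hopeless. This is the desired contradiction. ◀

### 3.5 Recovering an Automaton

The first half of the next proof follows the alternating-chain argument of Czerwiński, Martens, and Masopust [8]. The second half is the classical construction by linked pairs [23].

**Proof of Lemma 6.** Fix $u$ and $e$ as in Section 3.4, and let Γ be the set of good words. Let $U_0$ be the set of all words of type $e$. Let $U_{j+1}$ be the upward closure of $U_j\cap\Gamma$ if $j$ is even, and of $U_j\setminus\Gamma$ if $j$ is odd. These sets decrease, and they are regular by Lemma 10 and Theorem 4.

Suppose that none of them is empty. For each $j\ge1$, choose finitely many generators of $U_j$, all good if $j$ is odd and all bad if $j$ is even. Each generator of $U_{j+1}$ lies above a generator of $U_j$. König's lemma then yields an infinite alternating chain, contrary to Lemma 14.

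Some $U_j$ is therefore empty, and $\Gamma=\bigcup_{j\text{ odd}}(U_j\setminus U_{j+1})$ is regular.

The set Γ depends only on $e$ and on the $\sim$-class of $u$, so there are finitely many such sets. Take a morphism ψ onto a finite monoid that recognizes them all and determines the type.

Call $(p,f)$ a *linked pair* if $f$ is an idempotent image of nonempty words and $pf=p$. For such a pair, whether $ux^\omega\in L$ is the same for all $u\in\psi^{-1}(p)$ and $x\in\psi^{-1}(f)$. Let $L'$ be the union of the sets $\psi^{-1}(p)\,(\psi^{-1}(f))^\omega$ over the linked pairs for which this holds. Then $L'$ is ω-regular.

Every lasso can be written as $ux^\omega$ with $(\psi(u),\psi(x))$ linked. Hence the lassos of $L$ lie in $L'$.

Conversely, take a lasso in $\psi^{-1}(p)(\psi^{-1}(f))^\omega$. Two cut points of its factorization lie in the periodic part, at a distance that is a multiple of the period. They present it as $ux^\omega$ with $\psi(u)=p$ and $\psi(x)=f$. Hence the lassos of $L'$ lie in $L$, and Corollary 13(2) completes the proof. ◀

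## 4 The Scope of the Regularity Theorem

In this section $\Sigma=\{a,b\}$, and a *gap of length $j$* is a factor $ba^jb$. We use a standard fact [9]: in a finite MDP, the expected number of uses of state–action pairs that belong to no end component is bounded by a constant, uniformly over all strategies.

The proof above gives no bound on the size of the automaton. On MDPs there is none.

► **Proposition 15.** *For $\ell\ge1$, let $L_\ell$ consist of the words with infinitely many gaps of length less than ℓ. There are two-state machines $\mathcal A^\varepsilon$ that are faithful to $L_\ell$ on each MDP for all sufficiently small ε. Every nondeterministic parity automaton that accepts the same lassos as $L_\ell$ has at least ℓ states.*

**Proof.** Suppose that an automaton has fewer than ℓ states, and take an ultimately periodic accepting run on $(ba^{\ell-1})^\omega$. The run contains a loop within every factor $a^{\ell-1}$. Repeating these loops, in the same way in each period, gives an accepted lasso outside $L_\ell$.

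The machine has states *on* and *off*, and starts off. The letter $b$ turns it on. The letter $a$ keeps it on with probability ε, and otherwise leaves it off. A letter $b$ read while it is on stops the play with payoff 1 with probability ε. In addition, every step stops the play with payoff 0 with probability $\varepsilon^{\ell+1/2}$.

Call a gap *short* if its length is less than ℓ, and *long* otherwise. Let $v(s)$ be the value of $L_\ell$, which is prefix independent. We first show that the optimal return from $(s,q)$ tends to $v(s)$, for both machine states $q$.

For the lower bound, follow an optimal finite-memory strategy for $L_\ell$. It reaches a BSCC in bounded expected time. In a winning BSCC, each window of a suitable fixed length yields payoff 1 with probability $\Omega(\varepsilon^\ell)$, and payoff 0 with probability $O(\varepsilon^{\ell+1/2})$. The return there tends to 1.

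For the upper bound, take any strategy and bound the sources of payoff separately.

- The first $b$ contributes at most ε.
- Each gap that begins contributes at most $\varepsilon^{\ell+1}$ as a long gap. The expected length of the play is at most $\varepsilon^{-\ell-1/2}$, so long gaps contribute at most $\varepsilon^{1/2}$ in total.
- Track the number of letters $a$ since the last $b$, up to ℓ. An end component that completes a short gap has value 1. The expected number of short gaps completed before a state of value 1 is reached is therefore bounded, and these gaps contribute $O(\varepsilon)$.
- A state of value 1 is reached with probability at most $v(s)$.

There are finitely many positional strategies, so it suffices to consider one that is optimal for arbitrarily small ε. The limit of its Bellman equations shows that each of its actions preserves $v$ in expectation. In the induced chain, whose support does not depend on ε, the function $v$ is thus a martingale and is constant on each BSCC.

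A BSCC that contains a short gap satisfies $L_\ell$ almost surely. In every other BSCC the return is $O(\varepsilon^{1/2})$, so $v=0$ there. The induced strategy therefore satisfies $L_\ell$ with probability at least $v(s)$. ◀

Lemma 14 relies on a player who can react to the machine. Without one, regularity fails.

► **Proposition 16.** *There are an objective $L$ and three-state machines whose return tends to the probability of $L$ in every finite Markov chain, although no ω-regular objective contains the same lassos as $L$.*

**Proof.** Let $L$ require that some gap length occurs infinitely often and that the least such length is even. For even $i$ and odd $j$, it contains $(ba^iba^j)^\omega$ exactly when $i<j$. As in Corollary 8, this rules out every ω-regular objective.

The machine has states *even*, *odd*, and *off*, and starts off. The letter $b$ leads to *even*. The letter $a$ swaps *even* and *odd* with probability ε, and otherwise leads to *off*. A letter $b$ read in *even* or *odd* stops the play with probability ε, with payoff 1 or 0, respectively.

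A stop before a BSCC is entered, or at the first $b$ afterwards, has probability $O(\varepsilon)$. Consider a BSCC whose shortest gap has length $j$. Each window of a suitable fixed length contains a stop of the parity of $j$ with probability $\Omega(\varepsilon^{j+1})$, whereas each gap of the opposite parity causes a stop with probability at most $\varepsilon^{j+2}$. The return thus tends to 1 if $j$ is even, and to 0 if $j$ is odd. In a BSCC without gaps, the return is 0 and $L$ fails. ◀

The first reduction of [18] preserves both optimal strategies and, in the limit, values. Theorem 7 assumes only the former property. The latter would not suffice.

► **Proposition 17.** *There are an objective $L$ and two-state machines whose optimal return tends to the value of $L$ in every finite MDP, although $L$ is not equivalent on MDPs to any ω-regular objective.*

**Proof.** Let $L$ require that both $a$ and $b$ have upper density 1. In a finite Markov chain the densities exist almost surely, so $L$ has probability 0. Yet $L$ has value 1 in $\mathcal M_\Sigma$. This cannot happen for an ω-regular objective.

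Call a maximal end component *rich* if, for each letter, it contains an end component that emits only that letter. In a rich component, Max satisfies $L$ almost surely by alternating between the two for rapidly growing periods. A run that stays in any other component almost surely has a letter of upper density below 1. The value of $L$ is therefore the maximal probability of reaching a rich component.

The machine has states $q_a$ and $q_b$. In $q_\sigma$, the letter σ switches the state with probability $\varepsilon^3$, and stops with payoff 1 with probability $\varepsilon^4$. The other letter is *wrong*, and stops with payoff 0 with probability $\varepsilon^2$.

In a rich component, let Max move to the end component that matches the current machine state. Each phase between two switches then ends in payoff 1 with probability $\Omega(\varepsilon)$, and in payoff 0 with probability $O(\varepsilon^2)$. The return tends to 1.

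Now fix any strategy, and a maximal end component with no end component that emits only σ. The expected number of sojourns in it is $O(1)$. Let $t$ be the expected number of steps taken in it with the machine in $q_\sigma$, and let $p$ be the expected number of maximal stretches of such steps.

Within a stretch, the expected time to the next wrong letter or to the end of the stretch is bounded. The expected number of wrong letters in the whole play is at most $\varepsilon^{-2}$. Hence $t=O(\varepsilon^{-2}+p)$. Each stretch other than the first of a sojourn is preceded by a switch out of $q_\sigma$, so $p\le O(1)+\varepsilon^3t$.

It follows that $p=O(1)$, and the expected number of switches in the component is $O(1)$. The expected payoff collected there is ε times that number. Steps outside all end components contribute $O(\varepsilon^4)$. The optimal return therefore tends to the value of $L$. ◀

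## 5 Conclusion

Up to equivalence on finite arenas, the Borel objectives that label-reading probabilistic reward machines of bounded size can optimize are exactly the ω-regular ones. Random memory, unbounded rewards, and knowledge of the model do not enlarge this class, and the reduction of Hahn et al. already covers all of it. On MDPs, random memory does give an unbounded saving in the number of states over parity automata.

Two questions remain open here. Our theorem does not cover machines with nondeterministic choices resolved by the learner, such as those obtained from limit-deterministic automata [17], and we do not know whether it extends to them. We also do not know whether faithfulness on games, rather than on MDPs, bounds the size of the automaton in terms of the size of the machine.
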